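\documentclass[10pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\Z_p}
\DeclareMathOperator{\rank}{rank}

\title{Decodability Below the Rank Barrier:\\
A Square-Root Threshold for Modular Multiplication\\ with Holomorphic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two-layer networks with activation $z^k$ are trained on modular arithmetic by
regression onto roots of unity, but they are scored by accuracy. Kam et al.\
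showed that, even with learned scalar embeddings, the loss on the task
$ab \bmod p$ is at least $1-(k+1)/p$, and they observed accuracy at chance.
At what degree can such a network get the multiplication table right? We show
that the answer is $\Theta(\sqrt p)$, far below the rank barrier at $p-1$. An
explicit network of degree $230\lceil\sqrt p\,\rceil$ decodes all $p^2$
products correctly, although no network of that degree has loss below
$1-O(p^{-1/2})$. At degree $o(\sqrt p)$ the accuracy of every network tends to
zero, on multiplication and on every other nonseparable polynomial task of
bounded degree. With embeddings in $\C^d$, the threshold is of order
$p^{1/(2d)}$ for accuracy and $p^{1/d}$ for loss. We also determine the price
of passing below the barrier. If the moduli of the outputs may vary by at most
a factor $\Gamma\ge p$, the least degree at which a scalar-embedding network
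decodes multiplication is $\Theta(\sqrt p+p/\log\Gamma)$. Thus the outputs of
a classifier of minimal degree must span a factor exponential in $\sqrt p$,
and the rank barrier gives the right order when their range is bounded.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network can give the right answer without producing the right output. If the
residue $c$ modulo $p$ is encoded as $\omega^c$, with $\omega=e^{2\pi i/p}$,
and the prediction is read off as the nearest root of unity, then only the
argument of the output matters. Squared loss also sees the modulus. The
distinction is usually harmless, since a network that can match one can match
the other. It becomes important when the architecture is too small to fit the
target, because a lower bound on the loss is then easily read as an upper bound
on the accuracy.

The holomorphic networks of Kam, Cadet, Bessafi and Cadet \citep{kam2026} are a
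natural place to examine this. They have one hidden layer with activation
$z^k$, and were introduced to study grokking when representability is the
binding constraint. When each residue is given a learned complex embedding, the
table of outputs has rank at most $k+1$. The table $(\omega^{ab})$ is the
Fourier matrix, whose $p$ singular values are equal, so the loss on
multiplication is at least $1-(k+1)/p$. Of the thirty-nine tasks in that study,
multiplication is the only one that learned embeddings do not rescue, and its
accuracy remains at chance. The rank barrier suggests that this should persist
until $k$ is comparable to $p$. We ask whether it does.

It does not. The least degree at which the architecture decodes the whole
multiplication table is of order $\sqrt p$
(Theorems~\ref{thm:construction} and~\ref{thm:degree}). The construction uses
the fact that a complex number has two real coordinates. We write $a$ with two
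digits in base about $\sqrt p$ and store them as the real and imaginary parts of
one number $z_a$. There is a matching number $w_b$ for which
$\operatorname{Re}(z_aw_b)\equiv ab/p$ modulo $1$. The entire function
$\exp(2\pi i z w)$ then has exactly the required argument, and it can be
truncated at degree $O(\sqrt p)$. Its modulus is badly wrong, which ruins the
loss and has no effect on the prediction.

Below $\sqrt p$ the failure is complete. Forster's spectral bound rules out a
perfect score, but says little about a network that makes some errors. We give a
geometric argument showing that accuracy tends to zero whenever $k=o(\sqrt p)$
(Theorem~\ref{thm:collapse}). It applies to every nonseparable polynomial task
of bounded degree, so multiplication is as easy to decode as such a task can be.
The architecture therefore has three regimes. In the first it can neither
classify nor fit, in the second it can classify perfectly while its loss stays
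near that of the zero function, and in the third it can do both.

The wrong modulus in the second regime is forced. A holomorphic function cannot
turn its argument quickly throughout a planar region without also changing its
modulus. We convert this into an inequality between the degree and the dynamic
range $\Gamma$ of the outputs, and we give a construction that meets it for all
$\Gamma\ge p$. The least degree is $\Theta(\sqrt p+p/\log\Gamma)$
(Theorem~\ref{thm:tradeoff}). In other words, the degree multiplied by the
number of bits of dynamic range must be at least of order $p$, and one can be
exchanged for the other until the degree reaches order $\sqrt p$.

\section{Setup}
\label{sec:setup}

Let $p$ be an odd prime. A network of degree $k\ge1$ and embedding dimension $d$
consists of embeddings $e_1,e_2:\Zp\to\C^d$ and weights $W_{1j},W_{2j}\in\C^d$,
$v_j\in\C$. Its output on the pair $(a,b)$ is
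\begin{equation}
\label{eq:arch}
  Y_{ab}=\sum_{j=1}^{H}v_j\,\bigl(W_{1j}\cdot e_1(a)+W_{2j}\cdot e_2(b)\bigr)^k ,
\end{equation}
where the dot product is bilinear and the width $H$ is unrestricted. There are
no biases. The case $d=1$ is exactly the learned-encoding model of
\citep{kam2026}. We call $a$ the row and $b$ the column. Our lower bounds use
only that
\begin{equation}
\label{eq:column}
  Y_{ab}=Q_b(e_1(a)),\qquad
  Q_b\text{ a polynomial on }\C^d\text{ of degree at most }k .
\end{equation}
They therefore also hold with biases, and for deeper polynomial networks if $k$
denotes the total degree.

\paragraph{Accuracy, loss and range.}
For a task $f:\Zp\times\Zp\to\Zp$, the pair $(a,b)$ is \emph{correct} if
$\omega^{f(a,b)}$ is the unique $p$-th root of unity nearest to $Y_{ab}$.
Equivalently, $Y_{ab}\ne0$ and $|\arg(Y_{ab}\,\omega^{-f(a,b)})|<\pi/p$. The
decoder is not written out in \citep{kam2026}, and this is the one that its
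output encoding suggests. The \emph{accuracy} is the fraction of all $p^2$ pairs
that are correct, and a network \emph{decodes} $f$ if its accuracy is $1$. The
\emph{loss} is $p^{-2}\sum_{a,b}|Y_{ab}-\omega^{f(a,b)}|^2$, and the
\emph{dynamic range} is $\max|Y_{ab}|/\min|Y_{ab}|$. We say that $Y$ has
\emph{relative error} less than $\varepsilon$ from $T$ if
$|Y_{ab}/T_{ab}-1|<\varepsilon$ for all $a,b$. Since $p^{-3}<\sin(\pi/p)$, a
relative error less than $p^{-3}$ changes each argument by less than $\pi/p$.
Logarithms are natural.

\paragraph{The two known obstructions.}
Take $f=ab$. With the fixed encoding $e_1(a)=e_2(a)=\omega^a$, the output has
the form $\omega^{kb}R(\omega^{a-b})$. Along each diagonal $a-b=c$ the
prediction is then affine in $b$, while the target $b(b+c)$ is quadratic. The
accuracy is at most $2/p$ at every degree, so our question concerns learned
embeddings. For these, \eqref{eq:column} gives $\rank Y\le\binom{k+d}{d}$. All
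singular values of $(\omega^{ab})$ equal $\sqrt p$, so
\begin{equation}
\label{eq:floor}
  \text{loss}\;\ge\;1-\frac1p\binom{k+d}{d}.
\end{equation}
For $d=1$ this is the rank barrier of \citep[Corollary~1]{kam2026}.

\paragraph{Results used from the literature.}
We use the following three theorems. Constants in (B) and (C) depend only on $n$.
\begin{itemize}
\item[(A)] If a complex $p\times p$ matrix $Y$ has no zero entry and
$\Theta_{ab}=Y_{ab}/|Y_{ab}|$, then $\rank Y\ge p/\|\Theta\|$, where
$\|\cdot\|$ is the spectral norm. This is Forster's bound \citep{forster2002} in
the complex form of Goucha and Gouveia \citep[Theorem~5.1]{goucha2021}.
\item[(B)] Given $p$ points of $\R^n$ and an integer $D\ge1$, there is a nonzero
real polynomial $G$ of degree at most $D$ such that $\{G\neq0\}$ has $O(D^n)$
connected components, each containing $O(p/D^n)$ of the points. This is the
partitioning theorem of Guth and Katz \citep{guth2015}. We call the components
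\emph{cells}.
\item[(C)] If $1\le k\le D$, the zero set of a nonzero real polynomial of degree
at most $k$ meets $O(kD^{n-1})$ of these cells. This is a special case of the
bound of Barone and Basu \citep[Theorem~1.1]{barone2012}.
\end{itemize}

\section{The Degree Needed to Decode}
\label{sec:theory}

We first construct a classifier of low degree, and then show that no much
smaller degree achieves even constant accuracy. The last two subsections bring
in the dynamic range.

\subsection{Building an exponential kernel}

The output \eqref{eq:arch} is homogeneous, so it cannot directly be a truncated
exponential series. Placing all the embeddings close to one point removes this
restriction for functions of a sum.

\begin{lemma}[Removing homogeneity]
\label{lem:additive}
Let $Q$ be a polynomial on $\C^d$ of degree at most $k$, and let
$s_a,t_b\in\C^d$. The matrix $(Q(s_a+t_b))_{a,b}$ is a limit of output matrices
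of networks of degree $k$, dimension $d$ and width $\binom{k+d}{d}$.
\end{lemma}

\begin{proof}
The $k$-th powers of linear forms span the forms of degree $k$ in $d+1$
variables. Hence we can write
$u_0^kQ(u/u_0)=\sum_jv_j(\alpha_ju_0+\lambda_j\cdot u)^k$ with $\binom{k+d}{d}$
terms. Put $e_1(a)=\mathbf 1+\varepsilon s_a$ and
$e_2(b)=\mathbf 1-\varepsilon t_b$, where $\mathbf 1$ is the all-ones vector.
Let $u_0$ be the first coordinate of $e_2(b)$, and let
$u=(e_1(a)-e_2(b))/\varepsilon$. Both are linear in the embeddings, so this
defines a network. We have $u=s_a+t_b$, and $u_0\to1$ as $\varepsilon\to0$.
\end{proof}

Logarithms turn a product into a sum, provided that the factors stay away from
zero. We keep them in the square
$\Sigma=\{2+x+iy:|x|\le\frac12,\ |y|\le\frac12\}$.

\begin{lemma}[Exponential kernel]
\label{lem:kernel}
Let $m$ be a positive integer, and let $z_a,w_b\in\C^d$ be such that all
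coordinates of $z_a/m$ and of $w_b$ lie in $\Sigma$. Put
$T_{ab}=\exp(2\pi i\,z_a\cdot w_b)$. Then $|\log|T_{ab}||\le36dm$. For every
$k\ge230dm$, some network of degree $k$, dimension $d$ and width
$\binom{k+d}{d}$ has relative error less than $e^{-3dm}$ from $T$.
\end{lemma}

\begin{proof}
Take principal logarithms coordinate by coordinate, and define
\begin{equation}
\label{eq:F}
  s_a=\log\frac{z_a}{2m},\qquad t_b=\log\frac{w_b}{2},\qquad
  F(u)=\exp\Bigl(8\pi i m\sum_{j=1}^d(e^{u_j}-1)\Bigr).
\end{equation}
Since $m$ is an integer, $F(s_a+t_b)=T_{ab}$. Every coordinate of $s_a$ and
$t_b$ has modulus at most $-\log(1-\sqrt2/4)<7/16$.

Fix $u=s_a+t_b$, so that $|u_j|\le7/8$. From
$|e^{\zeta}-1|\le e^{|\zeta|}-1$ we get
\[
  \bigl|\log|F(u)|\bigr|\le8\pi(e^{7/8}-1)\,dm\le36dm,\qquad
  \max_{|\lambda|\le2}\log|F(\lambda u)|\le8\pi(e^{7/4}-1)\,dm\le120dm .
\]
Let $Q$ be the Taylor polynomial of $F$ at $0$ of total degree $k$. Cauchy's
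estimate for $\lambda\mapsto F(\lambda u)$ gives
$|Q(u)-F(u)|\le\sum_{n>k}2^{-n}e^{120dm}=2^{-k}e^{120dm}$. As $230\log2>159$,
\[
  |Q(u)/F(u)-1|\le2^{-k}e^{156dm}<e^{-3dm}.
\]
The inequality is strict, so Lemma~\ref{lem:additive} supplies the network.
\end{proof}

\subsection{Two digits in each complex coordinate}

It remains to choose $z_a$ and $w_b$. Only the real part of $z_a\cdot w_b$
affects the argument of $T_{ab}$, and that real part is a sum of $2d$ products.

\begin{theorem}[A classifier below the rank barrier]
\label{thm:construction}
Let $m$ be an integer with $dm\ge\log p$, and let $k\ge230dm$. There is a
network of degree $k$, dimension $d$, width $\binom{k+d}{d}$ and dynamic range
at most $e^{73dm}$ that is correct for the task $ab$ on at least
$\min(m^{2d},p)$ entire rows. In particular, multiplication can be decoded at
every degree $k\ge230\,d\lceil p^{1/(2d)}\rceil$.
\end{theorem}

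\begin{proof}
Consider digit strings $(a_0,\dots,a_{2d-1})$. For even $j$, let $a_j$ range
over $m$ consecutive integers in $[3m/2,5m/2]$. For odd $j$, let it range over
$m$ consecutive integers in $[-m/2,m/2]$. The sums $\sum_ja_jm^j$ run through
$m^{2d}$ consecutive integers, so they represent $\min(m^{2d},p)$ residues.
Assign a representing string to each such residue $a$, and an arbitrary string
to any other residue.

For a column $b$, choose real numbers $\xi_j\equiv m^jb/p\pmod1$, in
$[3/2,5/2]$ for even $j$ and in $[-1/2,1/2]$ for odd $j$. Set
\[
  z_a=(a_0+ia_1,\ \dots,\ a_{2d-2}+ia_{2d-1}),\qquad
  w_b=(\xi_0-i\xi_1,\ \dots,\ \xi_{2d-2}-i\xi_{2d-1}).
\]
These satisfy the hypothesis of Lemma~\ref{lem:kernel}. The digits are integers,
so for every represented residue $a$,
\begin{equation}
\label{eq:phase}
  \operatorname{Re}(z_a\cdot w_b)=\sum_{j=0}^{2d-1}a_j\xi_j
  \equiv\frac{ab}{p}\pmod 1 .
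\end{equation}
Thus $T_{ab}$ is a positive multiple of $\omega^{ab}$. The network of
Lemma~\ref{lem:kernel} has relative error less than $e^{-3dm}\le p^{-3}$ from
$T$, so it is correct on these rows. Its dynamic range is at most
$e^{72dm}(1+p^{-3})/(1-p^{-3})\le e^{73dm}$. Finally,
$m=\lceil p^{1/(2d)}\rceil$ satisfies $m^{2d}\ge p$ and
$dm\ge2d\log m\ge\log p$.
\end{proof}

Relabelling rows and columns gives the same bound for every task $g(a)h(b)$,
including modular division. If we store only one digit in each coordinate, the
modulus is right as well, and the degree is roughly squared.

\begin{proposition}[Small loss]
\label{prop:loss}
For $m=\lceil p^{1/d}\rceil$ and $k\ge230dm$, some network of degree $k$ and
dimension $d$ has relative error less than $e^{-3dm}$ from $(\omega^{ab})$.
\end{proposition}

\begin{proof}
Write $a\equiv\sum_{j<d}a_jm^j\pmod p$ with integer digits in $[3m/2,5m/2]$, and
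choose $\xi_j\equiv m^jb/p\pmod1$ in $[3/2,5/2]$. The real vectors $z_a=(a_j)$
and $w_b=(\xi_j)$ give $T_{ab}=\omega^{ab}$ in Lemma~\ref{lem:kernel}.
\end{proof}

Let $K_d(p)$ be the least degree at which a network of dimension $d$ decodes
multiplication.

\begin{theorem}[Decoding degree]
\label{thm:degree}
We have $\sqrt p-5\le K_1(p)\le230\lceil\sqrt p\,\rceil$. For
$1\le d\le\frac14\log p$,
\[
  \tfrac19\,d\,p^{1/(2d)}\;\le\;K_d(p)\;\le\;230\,d\,\lceil p^{1/(2d)}\rceil .
\]
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:construction}. Suppose that $Y$ decodes
$ab$, and let $\Theta_{ab}=Y_{ab}/|Y_{ab}|$. Each entry of $\Theta$ is within
$\pi/p$ of $\omega^{ab}$. The difference of the two matrices has Frobenius norm
at most $\pi$, so $\|\Theta\|\le\sqrt p+\pi$. By (A),
\begin{equation}
\label{eq:forster}
  \binom{k+d}{d}\;\ge\;\rank Y\;\ge\;\frac{p}{\sqrt p+\pi}.
\end{equation}
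For $d=1$ this gives $k+1\ge\sqrt p-\pi$. If $1\le d\le\frac14\log p$, then
$p^{1/(2d)}\ge e^2$ and the right side of \eqref{eq:forster} is at least
$0.7\sqrt p$. Using $\binom{k+d}{d}\le(e(k+d)/d)^d$, we obtain
$k/d\ge(0.7/e-e^{-2})\,p^{1/(2d)}\ge p^{1/(2d)}/9$.
\end{proof}

\subsection{Why accuracy collapses at smaller degree}

Theorem~\ref{thm:degree} leaves open whether a much smaller degree could reach,
say, $99\%$ accuracy. To exclude this we use the geometry of the embedding. A
polynomial of low degree must give similar arguments to most neighbouring rows,
and the task does not allow that. Call $f$ a \emph{nonseparable task of degree
$\ell$} if it is a polynomial over $\Zp$ of total degree $\ell<p$ with a monomial
that involves both variables.

\begin{lemma}[Rows disagree]
\label{lem:rows}
Let $f$ be a nonseparable task of degree $\ell$. The rows can be divided into at
most $\ell$ classes with the following property. For distinct $a,a'$ in one
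class, any matrix $Y$ and any $\theta>0$, there are at most $\ell(\theta p+3)$
columns $b$ in which $(a,b)$ and $(a',b)$ are both correct and
$|\arg(Y_{ab}/Y_{a'b})|\le\theta$.
\end{lemma}

\begin{proof}
For some $j\ge1$ the coefficient of $b^j$ in $f$ is a nonconstant polynomial in
$a$. It takes each value at most $\ell$ times, so we can choose at most $\ell$
classes on each of which it is injective. For distinct $a,a'$ in one class,
$f(a,b)-f(a',b)$ is then a nonconstant polynomial in $b$, and takes each value
at most $\ell$ times. In the columns being counted, its value $c$ satisfies
$|\arg\omega^c|<\theta+2\pi/p$. At most $\theta p+3$ residues $c$ do so.
\end{proof}

\begin{theorem}[Collapse of accuracy]
\label{thm:collapse}
On a nonseparable task of degree $\ell$, every network of degree $k$ and
dimension $d$ has accuracy at most
\[
  C_{d,\ell}\,\bigl(k/p^{1/(2d)}\bigr)^{1/4}.
\]
\end{theorem}

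\begin{proof}
Implied constants depend on $d$ and $\ell$. Identify $\C^d$ with $\R^n$, where
$n=2d$, and put $\eta=k/p^{1/n}$. We may assume $\eta\le1$. Set
\[
  \theta=\eta^{1/2},\qquad D=\lceil\eta^{1/4}p^{1/n}\rceil .
\]
Then $\theta p\ge1$ and $1\le k\le D\le2\eta^{1/4}p^{1/n}$.

Correctness is an open condition, so we may perturb the points $e_1(a)$ without
losing any correct pair. After a generic perturbation they are distinct, and no
nonzero real polynomial of degree at most $D$ vanishes at $\binom{D+n}{n}$ of
them. (This asks only that finitely many interpolation determinants be
nonzero.) Apply (B) to these points. Only $O(D^n)$ rows lie outside the cells.

Call a cell \emph{rough} in column $b$ if it contains two rows $a,a'$ that are
correct in that column and have $|\arg(Y_{ab}/Y_{a'b})|>\theta$. For
$\phi\in[0,\pi)$, let $Z_\phi$ be the zero set of the real polynomial
$\operatorname{Im}(e^{-i\phi}Q_b)$. A rough cell meets $Z_\phi$ for a set of
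$\phi$ of measure at least $\theta$. To see this, join $e_1(a)$ to $e_1(a')$ by
a path in the cell. If $Q_b$ vanishes on the path, every $Z_\phi$ meets it.
Otherwise a continuous argument of $Q_b$ sweeps out an interval of length
greater than $\theta$.

If a rough cell exists, then $Q_b\not\equiv0$, and
$\operatorname{Im}(e^{-i\phi}Q_b)$ is the zero polynomial for at most one
$\phi$. Integrating (C) over $\phi$ shows that there are $O(kD^{n-1}/\theta)$
rough cells in column $b$. Together they contain $O(pk/(D\theta))$ rows.

Now fix a class from Lemma~\ref{lem:rows}. For a cell $I$ that is not rough in
column $b$, let $N_{Ib}$ be the number of rows of the class that lie in $I$ and
are correct in that column. For a rough cell put $N_{Ib}=0$. There are
$O(p^2/D^n)$ ordered pairs of rows that share a cell, so Lemma~\ref{lem:rows}
gives
\[
  \sum_{I,b}N_{Ib}(N_{Ib}-1)=O(\theta p^3/D^n).
\]
The sum has $O(D^np)$ terms. Since $N\le1+\sqrt{N(N-1)}$ for every integer
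$N\ge0$, the Cauchy--Schwarz inequality yields
$\sum_{I,b}N_{Ib}=O(D^np+\theta^{1/2}p^2)$. We add this over the classes, and
include the rows in rough cells and those outside all cells. The accuracy is
\[
  O\Bigl(\frac{D^n}{p}+\theta^{1/2}+\frac{k}{D\theta}\Bigr)=O(\eta^{1/4}).
  \qedhere
\]
\end{proof}

The bound counts correct pairs in the whole table, so it also prevents
memorisation. On a training set containing a fraction $\beta$ of the pairs,
however chosen, the training accuracy is at most $1/\beta$ times the bound. We
can now describe the three regimes.

\begin{corollary}[Three regimes]
\label{cor:regimes}
Fix $d$, let $p\to\infty$, and consider multiplication with degree $k=k(p)$. The
best accuracy tends to $0$ if and only if $k=o(p^{1/(2d)})$. Moreover, the best
accuracy and the infimum of the loss behave as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
degree & accuracy & loss\\
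\midrule
$k=o(p^{1/(2d)})$ & $\to0$ & $\to1$\\
$k\ge230d\lceil p^{1/(2d)}\rceil$ and $k=o(p^{1/d})$ & $=1$ & $\to1$\\
$k\ge230d\lceil p^{1/d}\rceil$ & $=1$ & $\to0$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The table combines Theorems~\ref{thm:construction} and~\ref{thm:collapse},
Proposition~\ref{prop:loss} and \eqref{eq:floor}; the zero network has loss $1$.
If $k\ge\eta p^{1/(2d)}$ for a fixed $\eta>0$ along a subsequence, then
Theorem~\ref{thm:construction} with $m=\lfloor k/(230d)\rfloor$ keeps the best
accuracy bounded away from zero along that subsequence.
\end{proof}

In the middle regime the value of the loss says almost nothing about accuracy.
Multiplying a perfect classifier by a small positive constant preserves its
predictions and brings its loss below $1$. Its loss is then within $o(1)$ of the
optimum, and so is that of the zero network.

\subsection{The price in dynamic range}
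\label{sec:range}

From now on $d=1$. The classifier of Theorem~\ref{thm:construction} uses a
dynamic range exponential in $\sqrt p$, and we show that this is necessary. The
reason is an area bound. A polynomial of degree $k$ covers an annulus $k$ times,
and each neighbourhood on which it changes appreciably uses up a fixed amount of
logarithmic area. We write $B(x,\rho)$ for an open disc in $\C$.

\begin{lemma}[Area bound]
\label{lem:area}
Let $Q$ be a polynomial on $\C$ of degree at most $k$, and let $\mu>0$,
$\Gamma\ge1$ and $0<\varepsilon\le\frac12$. Let $x_1,\dots,x_N\in\C$ and
$\rho_1,\dots,\rho_N>0$ be such that no point lies in more than $r$ of the discs
$B_j=B(x_j,\rho_j/2)$. Suppose that for each $j$ we have
$\mu\le|Q(x_j)|\le\Gamma\mu$, and that $|Q(x)/Q(x_j)-1|\ge\varepsilon$ for some
$x$ with $|x-x_j|\le\rho_j$. Then
\[
  N\le C\,r\,\varepsilon^{-2}\,k\log(4\Gamma)
\]
for an absolute constant $C$.
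\end{lemma}

\begin{proof}
Let $h=|Q'/Q|$ on the set $\{\mu/2<|Q|<2\Gamma\mu\}$, and $h=0$ elsewhere. We
may assume that $Q$ is nonconstant. It takes each value at most $k$ times, so
changing variables in the area integral gives
\begin{equation}
\label{eq:energy}
  \int_{\C}h^2\;\le\;k\int_{\mu/2<|\zeta|<2\Gamma\mu}|\zeta|^{-2}
  \;=\;2\pi k\log(4\Gamma).
\end{equation}
Let $Mh$ be the uncentred Hardy--Littlewood maximal function of $h$ over discs.
We claim that $\int_{B_j}(Mh)^2\ge c\,\varepsilon^2$ for each $j$, with $c>0$
absolute. The lemma follows by summing over $j$ and using \eqref{eq:energy},
since $\|Mh\|_2=O(\|h\|_2)$.

Fix $j$, write $\rho=\rho_j$, and put $g=(Q/Q(x_j)-1)/\varepsilon$. Where
$|g|<1$ we have $\frac12<|Q/Q(x_j)|<\frac32$, and hence
$h\ge\frac23\varepsilon|g'|$. Let $U_t$ be the component of $\{|g|<t\}$ that
contains $x_j$. It is bounded, and $g$ maps it properly onto $B(0,t)$. By the
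maximum principle it is simply connected, so its boundary is connected.

Suppose first that $U_{1/2}\subseteq B_j$. Then
$\int_{U_{1/2}}|g'|^2\ge\pi/4$, so $\int_{B_j}h^2\ge\pi\varepsilon^2/9$. The
claim follows because $Mh\ge h$ almost everywhere.

Otherwise, for each $t\in(\frac12,1)$, the set $U_t$ has diameter at least
$\rho/2$, and so does its boundary. The closed disc of radius $\rho$ about $x_j$
contains a point with $|g|\ge1$, so it contains a point
$x_*\in\partial U_t$. Being connected, $\partial U_t$ meets every circle about
$x_*$ of radius at most $\rho/4$. The level set $\{|g|=t\}$ therefore has length
at least $\rho/4$ inside $B(x_j,2\rho)$. By the coarea formula,
\[
  \int_{B(x_j,2\rho)}h\;\ge\;\frac{2\varepsilon}{3}\int_{1/2}^1\frac{\rho}{4}\,dt
  \;=\;\frac{\varepsilon\rho}{12}.
\]
Thus $Mh\ge\varepsilon/(48\pi\rho)$ throughout $B_j$. The area of $B_j$ is
$\pi\rho^2/4$, and the claim follows in this case too.
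\end{proof}

The lemma does not require the points to be evenly spread, so it applies to any
embedding that training might produce.

\begin{theorem}[Correct outputs must spread over many scales]
\label{thm:window}
Consider a network of degree $k$ and dimension $1$ on a nonseparable task of
degree $\ell$. For any $\mu>0$ and $\Gamma\ge1$, the fraction of pairs that are
correct and satisfy $\mu\le|Y_{ab}|\le\Gamma\mu$ is at most
\[
  C_\ell\,\Bigl(\frac{k\log(4\Gamma)}{p}\Bigr)^{1/6}.
\]
\end{theorem}

\begin{proof}
Call these pairs \emph{marked}. Put $\kappa=k\log(4\Gamma)/p$. Then
$\kappa\ge1/p$, and we may assume $\kappa\le1/8$. Set
$\varepsilon=\kappa^{1/3}$ and $r=\lceil\kappa^{-1/6}\rceil$, so that
$1/p\le\varepsilon\le1/2$. Perturb the points $x_a=e_1(a)$ so that they are
distinct and have distinct pairwise distances. For a small enough perturbation
the marked pairs remain correct, with moduli in $[\mu/2,2\Gamma\mu]$. This wider
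window changes the bound of Lemma~\ref{lem:area} by a factor of at most $2$.

Work within one class from Lemma~\ref{lem:rows}. A class with at most $r$ rows
accounts for a fraction at most $r/p=O(\kappa^{1/6})$ of the table, so suppose
that it is larger. Let the \emph{neighbours} of $a$ be the $r$ other rows of the
class nearest to $x_a$. Let $\rho_a$ be the distance to the farthest of them,
and let $\Delta_a$ be the closed disc of radius $\rho_a$ about $x_a$. No point
lies in $r+1$ of the discs $B(x_a,\rho_a/2)$. Otherwise the row $a$ with the
largest radius among them would have $r$ other rows at distance less than
$\rho_a$.

Every marked pair $(a,b)$ is of at least one of three types.

\emph{Type 1: $|Q_b/Q_b(x_a)-1|\ge\varepsilon$ somewhere on $\Delta_a$.} By
Lemma~\ref{lem:area}, each column has $O(r\varepsilon^{-2}\kappa p)$ such pairs.

\emph{Type 2: the pair is not of type 1, and $(a',b)$ is marked for some
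neighbour $a'$ of $a$.} Then
$|\arg(Y_{a'b}/Y_{ab})|\le\arcsin\varepsilon\le2\varepsilon$. There are at most
$pr$ choices of $(a,a')$, so Lemma~\ref{lem:rows} allows
$O(r\varepsilon p^2)$ such pairs in the whole table.

\emph{Type 3: $(a',b)$ is marked for no neighbour $a'$ of $a$.} Fix $b$ and
consider the discs $\Delta_a$ of these pairs. None contains the centre of
another. If a point lies in two of them, their centres subtend an angle greater
than $\pi/3$ at that point, so no point lies in more than five. Each disc
contains $r+1$ rows of the class. Each column therefore has at most $5p/r$ such
pairs.

Adding over the types and the classes, the fraction of marked pairs is
$O(r\kappa\varepsilon^{-2}+r\varepsilon+1/r)=O(\kappa^{1/6})$.
\end{proof}

\subsection{The trade-off between degree and range}

Theorem~\ref{thm:window} is sharp for perfect classifiers. To reduce the dynamic
range, we cut the domain of the function $F$ in \eqref{eq:F} into small pieces,
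move the pieces apart, and rescale $F$ on each by a positive constant. Let
$K(p;\Gamma)$ be the least degree of a network of dimension $1$ that decodes
multiplication with dynamic range at most $\Gamma$.

\begin{theorem}[Degree against dynamic range]
\label{thm:tradeoff}
There are absolute constants $c,C>0$ such that, for all $\Gamma\ge p$,
\[
  c\Bigl(\sqrt p+\frac{p}{\log\Gamma}\Bigr)\;\le\;K(p;\Gamma)\;\le\;
  C\Bigl(\sqrt p+\frac{p}{\log\Gamma}\Bigr).
\]
The lower bound holds for all $\Gamma\ge2$. For each fixed $\Gamma\ge2$ we have
$K(p;\Gamma)=\Theta(p)$.
\end{theorem}

\begin{proof}
For a network of accuracy $1$, Theorem~\ref{thm:collapse} gives
$k=\Omega(\sqrt p)$ and Theorem~\ref{thm:window} gives
$k\log(4\Gamma)=\Omega(p)$. This proves the lower bound.
Proposition~\ref{prop:loss} gives $K(p;2)\le230p$, and hence the last statement.

For the upper bound, put $L=\log\Gamma\ge\log p$ and
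$m=\lceil\sqrt p\,\rceil$. If $L\ge73m$, Theorem~\ref{thm:construction}
suffices. Otherwise let $\delta=L/(2400m)<1/32$. Take $z_a,w_b$ from the proof
of Theorem~\ref{thm:construction}, and $s_a,t_b,F$ from \eqref{eq:F}. Thus
$|s_a|,|t_b|\le7/16$, and $F(s_a+t_b)$ is a positive multiple of $\omega^{ab}$.
Round to the grid $\delta\Z[i]$ by writing
\[
  s_a=\delta(I_a+\sigma_a),\qquad t_b=\delta(J_b+\tau_b),\qquad
  I_a,J_b\in\Z[i],\quad|\sigma_a|,|\tau_b|\le1 .
\]
Let $\Lambda$ be the set of sums $I_a+J_b$. Each $\nu\in\Lambda$ satisfies
$|\delta\nu|\le7/8+2\delta$, so $|\Lambda|=O(\delta^{-2})$. Define
\[
  F_\nu(\zeta)=\frac{F(\delta(\nu+\zeta))}{|F(\delta\nu)|}.
\]
For $|\zeta|\le4$ we have $|\delta(\nu+\zeta)|\le7/4$. On the disc of radius
$7/4$ we have $|F'/F|\le8\pi e^{7/4}m<150m$. Hence
\[
  \bigl|\log|F_\nu(\zeta)|\bigr|\le600\,m\delta=L/4\qquad(|\zeta|\le4).
\]
Let $P_\nu$ be the Taylor polynomial of $F_\nu$ at $0$ of degree
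$N=\lceil6L\rceil$. By Cauchy's estimate,
\begin{equation}
\label{eq:local}
  |P_\nu(\zeta)/F_\nu(\zeta)-1|\le2^{-N}e^{L/2}<e^{-3L}\le p^{-3}
  \qquad(|\zeta|\le2).
\end{equation}

We now join these polynomials by Hermite interpolation. For $0<\varepsilon<1$,
let $Q_\varepsilon$ be the polynomial of degree less than $k=(N+1)|\Lambda|$
whose Taylor polynomial of degree $N$ at each $\nu\in\Lambda$ is
$x\mapsto P_\nu((x-\nu)/\varepsilon)$. Keep everything except $\varepsilon$
fixed. The interpolation data are $O(\varepsilon^{-N})$ and the nodes do not
move, so all coefficients of $Q_\varepsilon$ are $O(\varepsilon^{-N})$. The
terms of order above $N$ at $\nu$ therefore contribute $O(\varepsilon)$ at
distance $O(\varepsilon)$ from $\nu$. That is,
\[
  Q_\varepsilon(\nu+\varepsilon\zeta)=P_\nu(\zeta)+O(\varepsilon)
  \qquad(|\zeta|\le2).
\]
Choose $\varepsilon$ small, and apply Lemma~\ref{lem:additive} to
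$Q_\varepsilon$ with the points $I_a+\varepsilon\sigma_a$ and
$J_b+\varepsilon\tau_b$. By \eqref{eq:local} we obtain a network of degree $k$
with relative error less than $p^{-3}$ from the matrix
\[
  F_{I_a+J_b}(\sigma_a+\tau_b)=\frac{F(s_a+t_b)}{|F(\delta(I_a+J_b))|}.
\]
Each entry is a positive multiple of $\omega^{ab}$, so the network decodes
multiplication. Its dynamic range is at most
$e^{L/2}(1+p^{-3})/(1-p^{-3})\le e^L$, and its degree is
$O(L\delta^{-2})=O(p/L)$.
\end{proof}

For example, a perfect classifier of degree $p^\alpha$, with
$\frac12<\alpha<1$, needs a dynamic range of $\exp(\Theta(p^{1-\alpha}))$, and
this is enough. If the range is bounded by a polynomial in $p$, the least degree
is of order $p/\log p$.

\section{Comparison with the Reported Experiments}
\label{sec:experiments}

We report no new training runs. The experiments of \citep{kam2026} use $p=97$
and $k\le6$, and our results are consistent with them. At this modulus,
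\eqref{eq:forster} gives $k+1\ge97/(\sqrt{97}+\pi)>7.4$. No network in that grid
can decode the whole multiplication table, whatever loss it is trained with.
This does not follow from the loss floor \eqref{eq:floor}, which coexists with
perfect accuracy in the middle regime of Corollary~\ref{cor:regimes}.

Our upper bound is not informative at $p=97$. We have not optimised the constant
$230$, and the degree $230\lceil\sqrt p\,\rceil$ falls below $p-1$ only from
about $p=54{,}000$ onwards. The theorems identify the order of the threshold,
and leave its location at small moduli open.

\section{Related Work}
\label{sec:related}

\paragraph{Modular arithmetic and grokking.}
The architecture, the learned-encoding variant and the rank barrier are due to
Kam et al.\ \citep{kam2026}, whose theorems concern exact representation and
squared loss. Those statements are unaffected by ours. Grokking was identified
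by Power et al.\ \citep{power2022}. Nanda et al.\ \citep{nanda2023} and Gromov
\citep{gromov2023} described Fourier solutions for addition, and Doshi et al.\
\citep{doshi2024} treated multiplication and other polynomials. Huang and Li
\citep{huang2025} proved that sine networks of width two suffice for modular
addition. These models have a learned readout with one logit for each residue,
so discrete logarithms reduce multiplication of nonzero residues to addition.
That reduction is unavailable here, because the answer must appear in the fixed
additive encoding $\omega^{ab}$. Classification by sectors of the complex plane
is also the basis of multi-valued neurons \citep{aizenberg2011}.

\paragraph{Sign rank and phase rank.}
The closest mathematical work is that of Goucha and Gouveia \citep{goucha2021}.
They define the phase rank of a matrix as the least rank compatible with the
arguments of its entries, and extend Forster's bound \citep{forster2002} to it.
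The lower bound in Theorem~\ref{thm:degree} is a direct application of their
result. We know of no earlier matching upper bound for phases near those of the
Fourier matrix. Theorem~\ref{thm:construction} gives one, with phase error
$O(e^{-3\sqrt p})$. Spectral bounds need not survive errors: Bindua et al.\
\citep{bindua2026} show that an error-tolerant version of sign rank is
subpolynomial for the Hadamard matrix. Dvir and Liu \citep{dvir2019} and
Malykhin \citep{malykhin2026} obtain low-rank approximations of Fourier matrices
under other notions of error. For Boolean functions, trade-offs between the
degree and the weight of a sign-representing polynomial go back at least to
Beigel \citep{beigel1994}, and Theorem~\ref{thm:tradeoff} is in the same spirit.

\paragraph{Techniques.}
Splitting an index into digits and expanding the kernel $e^{2\pi ixy}$ in a
series are standard in fast Fourier algorithms
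\citep{cooley1965,candes2009}. Our construction adds the pairing of digits into
complex coordinates, which is possible because the modulus is free.
Theorem~\ref{thm:collapse} follows the method of partitions with few crossings
\citep{chazelle1989,guth2015}; spanning trees with few crossings were used for
upper bounds on sign rank by Alon, Moran and Yehudayoff \citep{alon2017}.
Lemma~\ref{lem:area} combines the classical length--area method with Bojarski's
use of the maximal function to handle dilated balls \citep{bojarski1988}. The
overlap bounds for nearest-neighbour discs are of the kind used by Miller et
al.\ \citep{miller1997}.

\section{Discussion}
\label{sec:discussion}

For holomorphic networks on modular multiplication, fitting the target and
predicting it are separated by a square in the degree. The rank barrier gives
the right order for the first. It gives the right order for the second when the
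outputs have comparable moduli, and each factor saved in degree is paid for by
the same factor in the logarithm of the dynamic range, once that range is at
least $p$.

These are results about what the architecture can express. We do not show that
gradient descent finds the classifiers, or that exact minimisers of the squared
loss classify well or badly. Our networks have tightly clustered embeddings and
large weights, and Theorem~\ref{thm:tradeoff} controls only the range of their
outputs. Theorem~\ref{thm:window} does show what any successful training method
would have to do at degree $o(p)$: it must spread its correct outputs over an
unbounded number of scales. Squared loss draws every output towards the unit
circle, so a loss that depends only on the argument is the natural one to try.

Several quantitative questions remain. For $2\le\Gamma<p$, our bounds on
$K(p;\Gamma)$ differ by a factor $O(\log\Gamma)$. We do not expect the exponents
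$1/4$ and $1/6$ to be optimal. We also do not know whether the Fourier matrix of
prime order itself, with no phase error at all, has phase rank $O(\sqrt p)$.
Finally, the construction relies on the task being a single product. For a task
such as $(a+b)^3$, Theorem~\ref{thm:collapse} requires degree
$\Omega(\sqrt p)$, while Lemma~\ref{lem:additive} and interpolation at the
$2p-1$ integer sums give degree $2p-2$. It would be interesting to know which
polynomial tasks share the square-root threshold with multiplication.

\begin{thebibliography}{99}

\bibitem{aizenberg2011}
I.~Aizenberg.
\emph{Complex-Valued Neural Networks with Multi-Valued Neurons}. Springer, 2011.

\bibitem{alon2017}
N.~Alon, S.~Moran and A.~Yehudayoff.
Sign rank versus Vapnik--Chervonenkis dimension.
\emph{Sbornik: Mathematics}, 208(12):1724--1757, 2017.

\bibitem{barone2012}
S.~Barone and S.~Basu.
Refined bounds on the number of connected components of sign conditions on a
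variety. \emph{Discrete \& Computational Geometry}, 47:577--597, 2012.
arXiv:1104.0636.

\bibitem{beigel1994}
R.~Beigel.
Perceptrons, PP, and the polynomial hierarchy.
\emph{Computational Complexity}, 4:339--349, 1994.

\bibitem{bindua2026}
R.~Bindua, H.~Hatami, H.~Karimi and R.~Robere.
Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

\bibitem{bojarski1988}
B.~Bojarski.
Remarks on Sobolev imbedding inequalities.
In \emph{Complex Analysis, Joensuu 1987}, Lecture Notes in Mathematics 1351.
Springer, 1988.

\bibitem{candes2009}
E.~Cand\`es, L.~Demanet and L.~Ying.
A fast butterfly algorithm for the computation of Fourier integral operators.
\emph{Multiscale Modeling \& Simulation}, 7:1727--1750, 2009.

\bibitem{chazelle1989}
B.~Chazelle and E.~Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension.
\emph{Discrete \& Computational Geometry}, 4:467--489, 1989.

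\bibitem{cooley1965}
J.~W. Cooley and J.~W. Tukey.
An algorithm for the machine calculation of complex Fourier series.
\emph{Mathematics of Computation}, 19:297--301, 1965.

\bibitem{doshi2024}
D.~Doshi, T.~He, A.~Das and A.~Gromov.
Grokking modular polynomials. arXiv:2406.03495, 2024.

\bibitem{dvir2019}
Z.~Dvir and A.~Liu.
Fourier and circulant matrices are not rigid. arXiv:1902.07334, 2019.

\bibitem{forster2002}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication
complexity. \emph{Journal of Computer and System Sciences}, 65:612--625, 2002.

\bibitem{goucha2021}
A.~P. Goucha and J.~Gouveia.
The phase rank of a matrix. arXiv:2111.01962, 2021.

\bibitem{gromov2023}
A.~Gromov.
Grokking modular arithmetic. arXiv:2301.02679, 2023.

\bibitem{guth2015}
L.~Guth and N.~H. Katz.
On the Erd\H{o}s distinct distances problem in the plane.
\emph{Annals of Mathematics}, 181:155--190, 2015.

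\bibitem{huang2025}
T.~Huang and Z.~Li.
Provable benefits of sinusoidal activation for modular addition.
arXiv:2511.23443, 2025.

\bibitem{kam2026}
C.-F. Kam, X.~Cadet, M.~Bessafi and F.~Cadet.
Algebraic representability as the limiting regime of grokking: an exactly
solvable model with holomorphic activations. arXiv:2607.13749, 2026.

\bibitem{malykhin2026}
Y.~Malykhin.
Low-dimensional approximation of uniformly bounded orthonormal systems.
arXiv:2609.37790, 2026.

\bibitem{miller1997}
G.~L. Miller, S.-H. Teng, W.~Thurston and S.~A. Vavasis.
Separators for sphere-packings and nearest neighbor graphs.
\emph{Journal of the ACM}, 44:1--29, 1997.

\bibitem{nanda2023}
N.~Nanda, L.~Chan, T.~Lieberum, J.~Smith and J.~Steinhardt.
Progress measures for grokking via mechanistic interpretability.
In \emph{ICLR}, 2023.

\bibitem{power2022}
A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin and V.~Misra.
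Grokking: generalization beyond overfitting on small algorithmic datasets.
arXiv:2201.02177, 2022.

\end{thebibliography}

\end{document}
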